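# Eliciting Forecasts from Many Self-interested Experts: Hedged Markets and the Square-Root Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

Experts whose forecasts guide a decision often have stakes in that decision. Boutilier (2011) showed how to compensate one such expert when her utility is known, and suggested that a market of $N$ of them needs a subsidy linear in $N$. We show that, at any fixed and sufficiently high accuracy, the optimal subsidy is of order $\sqrt N$, even when the utilities are unknown.

Our tool is a sealed side market in which experts may hedge the decision. Attached to any mechanism with $n$ possible decisions, it costs $O(\sqrt{N\log n})$. In every Bayes–Nash equilibrium, the experts together then forgo only $O(\sqrt{N\log n})$ of the payments they could earn from that mechanism. This holds for every joint distribution of information and bounded stakes. When signals are conditionally independent, a hedged market scoring rule therefore yields a near-optimal decision in every equilibrium.

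We prove a matching lower bound, for every profile of stakes, against all voluntary mechanisms. We also show that a linear subsidy is needed by (a) the unhedged logarithmic market, if all its equilibria are to be accurate; and (b) every accurate, voluntary, ex post truthful mechanism.

## 1 Introduction

A firm deciding whether to launch a product may ask its staff to forecast demand. The people best placed to do so also stand to gain or lose from the launch. Boutilier [3] introduced *compensation rules* for this situation: the principal pays a proper score and deducts the expert's own utility for the decision. This works exactly for one expert whose utility is known.

With many experts one would like to use a market scoring rule [13], whose cost does not depend on the number of traders. Boutilier observed that this property breaks down for self-interested experts. He saw no way to avoid a subsidy that grows linearly with their number, even if they all have the same known utility. Shi, Conitzer and Guo [20] had reached a similar conclusion for experts who can act on the event itself. The difficulty is that information is divided among the experts while temptation is not. Each of $N$ experts may command only a $1/N$ share of the market's rewards, yet she has her whole stake riding on the decision.

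In this paper we determine the subsidy that is needed if the principal tolerates a small fixed loss in decision quality. For a yes/no decision it is proportional to the *Euclidean norm* of the experts' stakes, rather than their sum. The principal need not know what any expert wants or how well informed she is. A bound on each stake suffices.

Several lines of work bear on this question. Chen, Gao, Goldstein and Kash [6] analyze signaling in a market where a trader has outside incentives, and Hanson and Oprea [14] model a manipulator as a noise trader. Wüthrich, York and Parkes [22] bound the manipulation of a function of separately reported beliefs in terms of the budget and the sum of the stakes. Cowgill [10] derives optimal cutoff contracts for one expert whose belief and stake are both private. Cai et al. [4] and Bergemann et al. [2] elicit preferences and information together by extending the VCG mechanism. Monroe and Waggoner [16] combine a forecasting stage with a vote and bound the price of anarchy for welfare. To our knowledge, no earlier mechanism guarantees information aggregation among self-interested experts in every equilibrium at sublinear cost, and the optimal order of the subsidy was not known.

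Our construction draws on earlier ideas. Musto and Yılmaz [18] show that risk-averse voters who trade election-contingent securities can shed their financial interest in the result. Average influence of order $1/\sqrt N$ is familiar from [1, 11], where it comes from independence or noise. Our hedging theorem assumes neither. Its $\sqrt{N\log n}$ tradeoff is the one that links markets to online learning [8], and its proof sums deviation inequalities as in price-of-anarchy arguments [19]. We also use the known fact that conditionally independent signals are substitutes under the log score [5, 9].

Our basic result (Theorem 5) is a general reduction. Before any mechanism is played, we let each expert place a sealed bet on its decision. One available bet cancels her stake, which is Boutilier's deduction chosen by the expert herself. Another doubles her stake. Since neither is profitable in equilibrium, the experts' total departure from payment-maximizing play is small.

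We then apply the reduction to the logarithmic market scoring rule (Theorem 10). With equal stakes $\delta$, $n$ decisions and $m$ outcomes, a subsidy of
$$O\big(\varepsilon^{-2}\,\delta\sqrt{N\log n}\,\log m\big)$$
gives loss at most $\varepsilon$ in every equilibrium. Stakes may be correlated, and experts may trade repeatedly. Theorem 11 shows that the dependence on the stakes, on $N$ and on $n$ is optimal, even for a principal who knows the prior and selects the equilibrium. Finally, Proposition 2 and Theorem 14 give two precise senses in which Boutilier's linear estimate is right.

Sec. 2 reviews market scoring rules. Sec. 3 sets out the model and proves the reduction, and Sec. 4 applies it to markets. Sec. 5 contains the lower bounds. Sec. 6 lists some open questions.

## 2 Background: Market Scoring Rules

Let $X$ be a random variable with $m$ values. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in nats. Suppose $p$ is the posterior of $X$ given information $\mathcal F$, and the forecast $r$ is independent of $X$ given $\mathcal F$. Then
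$$-\mathbb E\ln r(X)=H(X\mid\mathcal F)+\mathbb E\,\mathrm{KL}(p\|r).\tag{1}$$
We also use Pinsker's inequality, $\|p-r\|_1^2\le 2\,\mathrm{KL}(p\|r)$.

The *logarithmic market scoring rule* (LMSR) with liquidity $B$ maintains a public price, which is a distribution over the values of $X$ and is initially uniform [13]. Experts take turns on a fixed finite schedule in which each appears at least once. An expert who moves the price from $r$ to $r'$ is paid $B\ln(r'(X)/r(X))$. She may also leave it unchanged. The payments telescope, so their total is at most $B\ln m$.

To keep the game finite, we restrict prices to a grid with *tick* $\eta>0$. This is a finite set of strictly positive distributions, including the uniform one, such that every distribution $p$ has a *rounding* $r$ in the set with $r\ge e^{-\eta}p$ coordinatewise. Such a grid exists for every $\eta$: mix $p$ with a little of the uniform distribution and round finely. The tick does not affect the bound on total payments.

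## 3 Hedging for Self-interested Experts

We first state the model and see why the LMSR alone is expensive. We then introduce the side market.

### 3.1 Model Formulation

A decision maker (DM) chooses a decision $d$ from a set of size $n\ge2$. Her utility is $u(d,X)\in[0,1]$, where $X$ takes finitely many values and is observed after the decision.

There are $N$ risk-neutral experts. Expert $k$ privately knows her type $\theta_k$. The type includes her information and her *bias* $b^k(d,x)$, which is her own utility for decision $d$ when $X=x$. Her total utility is her payment plus $b^k(d,X)$. The experts have a common prior over $X$ and $\theta=(\theta_1,\dots,\theta_N)$. DM knows only a nonzero vector $\boldsymbol\delta$ of *stakes* such that $|b^k(d,x)|\le\delta_k$ always.

A *mechanism* is a game among the experts, with chance moves independent of $(X,\theta)$. The play determines $d$. The play and $X$ determine bounded payments $t_1,\dots,t_N$, which may be negative. The *subsidy* is $\sum_k t_k$. DM's *loss* is
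$$\mathbb E\Big[\max_{d'}\mathbb E[u(d',X)\mid\theta]\Big]-\mathbb E\,u(d,X).$$
An *equilibrium* is a mixed Bayes–Nash equilibrium, so statements about every equilibrium also cover all refinements.

**Definition 1.** A mechanism is *voluntary* if each expert has a strategy, called *abstention*, that does not depend on her type and guarantees her a nonnegative payment whatever the others do.

Our simplest example is a *yes/no question*, such as the product launch. Here $X$ is uniform on $\{-1,1\}$, the decision $d$ lies in $\{-1,1\}$, and $u(d,x)=\mathbf 1[d=x]$. Even in this case, raising the liquidity of the LMSR is a costly remedy.

**Proposition 2.** *For every $N\ge10$ there is a yes/no question, with conditionally independent signals and one commonly known bias of size $\delta$, with the following property. Suppose each expert trades once in an LMSR with $B\le\delta N/32$, and DM takes $d=1$ iff the final price of $X=1$ exceeds $1/2$. Then some perfect Bayesian equilibrium has loss at least $1/4$.*

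*Proof.* Every expert loses $\delta$ if $d=1$. Each sees a bit that equals $X$ with probability $1/2+1/\sqrt N$. If $X=1$, each also independently obtains conclusive evidence of this with probability $N^{-2}$. By Hoeffding's inequality, the majority of the bits is right with probability at least $1-e^{-2}$. It therefore suffices to find an equilibrium in which $d=-1$ unless someone has evidence, since DM is then right with probability at most $1/2+1/N$.

Let $\bar r$ be the highest price of $X=1$ on the grid. If $B\ln(2\bar r)<\delta$, the last expert strictly prefers the price $1/2$ to any higher price, and we are done.

Otherwise, say there is an *alarm* once the price has left $1/2$. An expert who has evidence or has seen an alarm believes that $X=1$ and sets the price to $\bar r$. (Off the path, she attributes the first move to evidence.) Any other expert leaves the price at $1/2$, except that the last one picks her best price not above $1/2$.

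An expert who is sure that $X=1$ is best responding. The price $\bar r$ pays at least $\delta$ more than any price not above $1/2$, and all prices above $1/2$ lead to $d=1$.

Any other expert has a posterior $p$ with $|p-1/2|\le2/\sqrt N$. A trade earns her at most $B\,\mathrm{KL}(p\|1/2)\le4B(p-1/2)^2\le\delta/2$. If she is not last, any trade raises the probability of $d=1$ from at most $1/N$ to $1$. If she is last, any price above $1/2$ does so. Hence she does not gain by deviating. ∎

In this equilibrium the experts stay silent because any trade would trigger the decision they dislike. An expert insured against that decision would have no reason to stay silent.

### 3.2 Hedged Mechanisms

Fix $L>0$. For a real array $q=(q(d,x))$, define
$$\Phi_x(q)=L\ln\Big(\frac1n\sum_d e^{q(d,x)/L}\Big).$$
This is the cost function of an LMSR on the decision, conditional on $X=x$.

**Definition 3.** The *hedged version* $M^L$ of a mechanism $M$ proceeds as follows.

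1. Each expert $k$ submits a sealed *order*, which is an array $z^k$ with entries in $[-\delta_k,\delta_k]$.
2. $M$ is played. The orders are hidden from the other experts and are not used in $M$.
3. Let $q^k=z^1+\dots+z^k$ and $q^0=0$. Besides her payment $t_k$ from $M$, expert $k$ receives $h_k(z^k)$, where
$$h_k(z)=z(d,X)-\Phi_X(q^{k-1}+z)+\Phi_X(q^{k-1}).$$

The zero order pays zero, so $M^L$ is voluntary if $M$ is. If $M$ is a finite game and there are finitely many types, then $M^L$ has compact strategy sets and continuous payoffs. It then has an equilibrium by Glicksberg's theorem [12].

**Observation 4.** *(a) In every play, $\sum_k h_k(z^k)\le L\ln n$. (b) If all entries of $b$ lie in $[-\delta,\delta]$, then for all $q$ and $x$,*
$$\Phi_x(q+b)+\Phi_x(q-b)-2\Phi_x(q)\le\min\{2\delta,\ \delta^2/L\}.$$

*Proof.* The sum in (a) telescopes to $q^N(d,X)-\Phi_X(q^N)$, and $\Phi_X(q^N)\ge q^N(d,X)-L\ln n$. For (b), let $\phi(y)=\Phi_x(q+yb)$. Then $\phi'(y)$ is the mean of $b(\cdot,x)$ under a distribution on decisions, and $L\phi''(y)$ is its variance. So $|\phi'|\le\delta$ and $\phi''\le\delta^2/L$. ∎

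A strategy profile of $M^L$ induces a profile of $M$ by forgetting the orders. Let $T_k(a)$ be expert $k$'s expected payment from $M$ if she plays a strategy $a$ of $M$ against the others' induced strategies. Her *regret* is
$$\mathrm{Reg}_k=\sup_a T_k(a)-\mathbb E\,t_k.$$
Biases do not appear in this expression. All regrets are zero exactly when the induced profile is an equilibrium for disinterested experts.

**Theorem 5.** *For every mechanism $M$, every prior, and every equilibrium of $M^L$,*
$$\sum_{k=1}^N\mathrm{Reg}_k\ \le\ R(L):=2L\ln n+\sum_{k=1}^N\min\{2\delta_k,\ \delta_k^2/L\}.$$
*In particular, $L=\|\boldsymbol\delta\|_2/\sqrt{2\ln n}$ gives total regret at most $\|\boldsymbol\delta\|_2\sqrt{8\ln n}$.*

*Proof.* Fix $k$, and write $q=q^{k-1}$, $b=b^k$ and $\Phi=\Phi_X$. Orders are submitted before $M$ is played, so no deviation by $k$ changes the joint law of $(X,b,q)$. We consider two deviations.

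First, she can *double* her stake. She draws her order and her plan for $M$ as in equilibrium, follows the plan, but submits the order $b$. Since orders are sealed, the play of $M$ is unchanged. The deviation is not profitable, so
$$\mathbb E\,h_k(z^k)\ \ge\ \mathbb E\,b(d,X)-\mathbb E[\Phi(q+b)-\Phi(q)].\tag{2}$$

Second, she can *cancel* her stake. She submits $-b$ and plays an arbitrary strategy $a$ in $M$. The others may react to this in any way. Whatever decision results, the payout of her order cancels her bias. Hence
$$\mathbb E\,t_k+\mathbb E\,b(d,X)+\mathbb E\,h_k(z^k)\ \ge\ T_k(a)-\mathbb E[\Phi(q-b)-\Phi(q)].\tag{3}$$

In both inequalities $d$ is the equilibrium decision. Adding them eliminates $\mathbb E\,b(d,X)$:
$$T_k(a)-\mathbb E\,t_k\le2\,\mathbb E\,h_k(z^k)+\mathbb E[\Phi(q+b)+\Phi(q-b)-2\Phi(q)].$$
Take the supremum over $a$, sum over $k$, and apply Observation 4. ∎

Notice that experts need not hedge in equilibrium. It is enough that they could.

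For unequal stakes, the best choice of $L$ is governed by a norm from the study of Rademacher sums [17]. The *norm of a group* $G$ of experts is $(\sum_{k\in G}\delta_k^2)^{1/2}$. Let $\|\boldsymbol\delta\|_{(\ell)}$ be the largest sum of the norms of $\ell$ disjoint, possibly empty, groups. Then
$$\|\boldsymbol\delta\|_{(1)}=\|\boldsymbol\delta\|_2,\qquad \|\boldsymbol\delta\|_{(\ell)}\le\sqrt\ell\,\|\boldsymbol\delta\|_2.$$
For equal stakes $\delta$ and $\ell\le N$, groups of nearly equal size show that $\|\boldsymbol\delta\|_{(\ell)}=\Theta(\delta\sqrt{N\ell})$.

**Lemma 6.** *Let $n\le2^\ell$, $K=\|\boldsymbol\delta\|_{(\ell)}$ and $L=K/\ell$. Then $L\ln n\le K$ and $R(L)\le4K$.*

*Proof.* The first claim is immediate. Put each expert with $\delta_k>L$ in a group of her own. Add the remaining experts one at a time to a current group, closing it when its norm first exceeds $L$. These groups have norm at most $\sqrt2L$, and only the last can remain open.

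Fewer than $\ell$ disjoint groups can have norm above $K/\ell$. So there are at most $\ell$ groups in all, and their norms sum to at most $K$. Each group contributes at most twice its norm to the sum in $R(L)$. Hence $R(L)\le2K+2K$. ∎

**Remark 7.** Theorem 5 uses nothing about how $d$ is chosen, except that the choice ignores the orders. So DM need not commit to a policy. The proof also applies if $X$ is trivial and $d$ is any verifiable outcome with $n$ values. Taking $d$ to be an action together with its observed consequence covers decision markets such as those of [7].

## 4 Hedged Market Scoring Rules

We now take $M$ to be an LMSR. If each expert trades once, the reduction bounds total misreporting with no assumption on what the experts know.

**Corollary 8.** *Suppose each expert trades once, and DM uses any policy based on the prices. Let $r_k$ be the price set by expert $k$, and let $p_k$ be her posterior given her type and the earlier prices. For every prior and every equilibrium of the hedged LMSR,*
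$$\sum_k\mathbb E\,\mathrm{KL}(p_k\|r_k)\le R(L)/B+N\eta.$$

*Proof.* By (1), reporting a rounding of $p_k$ raises her expected LMSR payment by at least $B(\mathbb E\,\mathrm{KL}(p_k\|r_k)-\eta)$. Apply Theorem 5. ∎

Even honest prices can fail to aggregate information, for instance when $X$ is the parity of the experts' signals. We therefore make a standard assumption about signals, while leaving biases free to be correlated.

**Definition 9.** The experts have *conditionally independent signals about $X$* if there are variables $s_1,\dots,s_N$ and $W$ such that:

1. the $s_k$ are independent given $X$;
2. $W$ is independent of $(X,s_1,\dots,s_N)$; and
3. $\theta_k$ is a function of $(s_k,W)$, and $s_k$ is a function of $\theta_k$.

Biases may depend on $W$ in any way. Writing $s=(s_1,\dots,s_N)$, the full-information posterior is $p^*=\Pr[X\mid\theta]=\Pr[X\mid s]$.

We allow the decision to rest on several questions. Let $X=(X_1,\dots,X_J)$, where each $X_j$ has $m$ values, and let
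$$u(d,x)=\sum_j\lambda_j u_j(d,x_j),\qquad u_j\in[0,1],\quad\lambda_j\ge0,\quad\sum_j\lambda_j=1.$$
The basic case is $J=1$. DM runs one LMSR for each $X_j$, with liquidity $\lambda_jB$, on a common schedule. She then takes a decision that is optimal for the final prices $r_1,\dots,r_J$. The *hedged market* is the hedged version of this mechanism.

**Theorem 10.** *Let $\varepsilon>0$, $n\le2^\ell$ and $K=\|\boldsymbol\delta\|_{(\ell)}$. Set $L=K/\ell$, $B=16K/\varepsilon^2$ and $\eta=\varepsilon^2/(4N)$. The hedged market is voluntary, and in every play its subsidy is at most*
$$\big(1+16\,\varepsilon^{-2}\ln m\big)\,\|\boldsymbol\delta\|_{(\ell)}.$$
*If the experts have conditionally independent signals about each $X_j$, then in every equilibrium*
$$\sum_j\lambda_j\,\mathbb E\,\mathrm{KL}(p_j^*\|r_j)\le\varepsilon^2/2,$$
*and DM's loss is at most $\varepsilon$. An equilibrium exists whenever there are finitely many types.*

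*Proof.* An expert abstains by ordering zero and never trading. The subsidy is at most $L\ln n+B\ln m$, which gives the stated bound. Existence was noted after Definition 3.

Fix an equilibrium, and number the experts in order of their first turns. Consider one question and drop its index. Let $\hat r_k$ be the price that expert $k$ faces at her first turn. Her deviation $a_k$ is the following, carried out in all markets at once: at that turn she moves the price to a rounding of $\Pr[X\mid\hat r_k,s_k]$, and she never trades again. Let $g_k$ be her expected payment from this market under $a_k$, per unit of liquidity. By (1),
$$g_k\ge-H(X\mid\hat r_k,s_k)-\mathbb E\ln\hat r_k(X)-\eta\ \ge\ I(X;s_k\mid\hat r_k)-\eta.\tag{4}$$

The price $\hat r_k$ is a function of $s_{<k}=(s_1,\dots,s_{k-1})$, of $W$, and of the earlier experts' randomization. So it is independent of $s_k$ given $X$. Also, $I(\hat r_k;s_k)\le I(s_{<k};s_k)$ by data processing. The chain rule now gives
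$$
\begin{aligned}
I(X;s_k\mid\hat r_k)&=I(X;s_k)-I(\hat r_k;s_k)\\
&\ge I(X;s_k)-I(s_{<k};s_k)=I(X;s_k\mid s_{<k}).
\end{aligned}
$$
For $k=1$ the price is uniform, so the first inequality in (4) gives $g_1\ge\ln m-H(X\mid s_1)-\eta$. Summing over $k$,
$$\sum_k g_k\ge\ln m-H(X\mid s)-N\eta.$$

In equilibrium, this market's payments per unit of liquidity telescope to $\ln m+\ln r(X)$, where $r$ is the final price. By (1), their expectation is
$$\ln m-H(X\mid s)-\mathbb E\,\mathrm{KL}(p^*\|r).$$
Subtract this from the previous bound, multiply by $\lambda_jB$, and sum over the questions. We obtain
$$B\Big(\sum_j\lambda_j\,\mathbb E\,\mathrm{KL}(p_j^*\|r_j)-N\eta\Big)\le\sum_k\big(T_k(a_k)-\mathbb E\,t_k\big)\le4K,$$
where the last step uses Theorem 5 and Lemma 6. Since $4K/B+N\eta=\varepsilon^2/2$, the first claim follows.

Finally, let $d^*$ be optimal for the posteriors $p_j^*$, and put $v_j=u_j(d^*,\cdot)-u_j(d,\cdot)$. The entries of $v_j$ lie in $[-1,1]$. Because $d$ is optimal for the prices, $\sum_j\lambda_jv_j\cdot r_j\le0$. So the loss is
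$$\mathbb E\sum_j\lambda_jv_j\cdot p_j^*\ \le\ \mathbb E\sum_j\lambda_j\|p_j^*-r_j\|_1\ \le\ \varepsilon,$$
by the inequalities of Pinsker and Jensen. ∎

The mechanism does not depend on the prior, and the bound does not depend on how often the experts trade.

## 5 Lower Bounds on the Subsidy

We now let DM know the prior, design any voluntary mechanism, and choose the equilibrium. We also charge her only the expected subsidy. We make no attempt to optimize constants.

### 5.1 Arbitrary Mechanisms

A *portfolio of $\ell$ yes/no questions* has $X,d\in\{-1,1\}^\ell$ and $u(d,x)=\sum_j\lambda_j\mathbf 1[d_j=x_j]$. Thus $m=2$ and $n=2^\ell$.

**Theorem 11.** *For every $\boldsymbol\delta$ and $\ell$, there is a portfolio of $\ell$ yes/no questions, with finitely many types and conditionally independent signals, with the following property. In every voluntary mechanism, every equilibrium with loss at most $10^{-8}$ has expected subsidy at least $10^{-5}\|\boldsymbol\delta\|_{(\ell)}$.*

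The idea is that an expert whose signal conflicts with her bias must be paid for her influence, or she will abstain. An expert whose signal agrees with her bias can claim the same payment.

*Proof.* **The environment.** Let $w_0=10^{-4}$ and $\gamma=1/10$. Choose groups $G_1,\dots,G_\ell$ that attain $\|\boldsymbol\delta\|_{(\ell)}$. If some member's stake exceeds $w_0$ times the norm of her group, replace that group by her alone. Let $\sigma_j$ be the resulting norms, so that
$$\sigma:=\sum_j\sigma_j\ge w_0\|\boldsymbol\delta\|_{(\ell)}.$$
Put $\lambda_j=\sigma_j/\sigma$, and discard groups with $\sigma_j=0$. For $k\in G_j$, let $w_k=\delta_k/\sigma_j$. In each group $\sum w_k^2=1$, and either the group is a singleton or all $w_k\le w_0$.

The $X_j$ are independent uniform signs. Given $X$, the experts $k\in G_j$ see independent signs $s_k$ with
$$\Pr[s_k=y\mid X]\propto e^{\gamma w_kyX_j}.$$
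Each also sees a uniform sign $\beta_k$, independent of everything else, and has bias $\delta_k\beta_kd_j$. Experts outside the groups have no information and no bias. Since they can abstain, their expected payments are nonnegative.

**Payments.** Fix an equilibrium and an expert $k\in G_j$. Call her *aligned* if $\beta_k=s_k$ and *conflicted* otherwise. These events have probability $1/2$ and are independent of $(X,s,\beta_{-k})$. Let $T^+$ and $T^-$ be her expected payments given each event. Put
$$\mu_k=\mathbb E[s_kd_j],\qquad\nu_k=\mathbb E[\beta_kd_j].$$
The conditional mean of $s_kd_j$ is $\mu_k+\nu_k$ if she is aligned, and $\mu_k-\nu_k$ if she is conflicted.

If she abstains, $d_j$ is independent of $s_k$ given $X$. The mean of $s_kd_j$ is then at most $\tanh(\gamma w_k)\le\gamma w_k$. Conflicted types do not gain by abstaining, so
$$T^--\delta_k(\mu_k-\nu_k)\ge-\delta_k\gamma w_k.$$
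Aligned types do not gain by imitating the conflicted type with the same signal, so
$$T^++\delta_k(\mu_k+\nu_k)\ge T^-+\delta_k(\mu_k-\nu_k).$$
Together these give $\mathbb E\,t_k=(T^++T^-)/2\ge\delta_k(\mu_k-2\nu_k-\gamma w_k)$. With $Y=\sum_{G_j}w_ks_k$ and $Y'=\sum_{G_j}w_k\beta_k$, we get
$$\sum_{k\in G_j}\mathbb E\,t_k\ \ge\ \sigma_j\big(\mathbb E[Yd_j]-2\,\mathbb E[Y'd_j]-\gamma\big).\tag{5}$$

**Accuracy.** We claim that
$$\Pr[|Y|\le y]\le y+2w_0\qquad\text{for all }y\ge0.\tag{6}$$
For a singleton group this holds because $|Y|=1$. Otherwise, condition on $X$. Then $Y$ is a sum of independent terms with total variance $v\in[0.99,1]$ and total third absolute central moment at most $w_0$. By the Berry–Esseen theorem [21], its distribution function is within $0.8\,w_0/v^{3/2}\le w_0$ of that of a normal variable with the same mean and variance. That variable has density below $1/2$, which proves (6).

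Integrating (6) gives $\mathbb E|Y|\ge1/2-2w_0$. Also $\mathbb EY^2\le1+\gamma^2$ and $\mathbb EY'^2=1$.

The posterior mean of $X_j$ is $\tanh(\gamma Y)$, so $d_j^*=\operatorname{sgn}Y$ is optimal, with ties broken to $1$. Let $f_j=\Pr[d_j\ne d_j^*]$. Since $Y'$ has mean zero and is independent of $d_j^*$, Cauchy–Schwarz gives
$$\mathbb E[Yd_j]\ge\mathbb E|Y|-2\sqrt{1.01f_j},\qquad\mathbb E[Y'd_j]\le2\sqrt{f_j}.$$
So the right side of (5) is at least $\sigma_j(0.39-7\sqrt{f_j})$.

The loss on question $j$ is $\varepsilon_j=\mathbb E\big[\tanh(\gamma|Y|)\,\mathbf 1[d_j\ne d_j^*]\big]$. Applying (6) with $y=3\cdot10^{-4}$,
$$f_j\le y+2w_0+\frac{\varepsilon_j}{\tanh(\gamma y)}\le5\cdot10^{-4}+5\cdot10^4\,\varepsilon_j.$$
If $\sum_j\lambda_j\varepsilon_j\le10^{-8}$, then $\sum_j\lambda_jf_j\le10^{-3}$. By concavity of the square root, the expected subsidy is at least $\sigma(0.39-7\sqrt{10^{-3}})\ge\sigma/10$. ∎

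Theorems 10 and 11 together determine the optimal subsidy.

**Corollary 12.** *Fix $0<\varepsilon\le10^{-8}$. Consider portfolios of $\ell$ yes/no questions with finitely many types, conditionally independent signals and stakes $\boldsymbol\delta$. The subsidy that a voluntary mechanism needs, in the worst case, to achieve loss $\varepsilon$ is $\Theta(\|\boldsymbol\delta\|_{(\ell)})$, with constants depending only on $\varepsilon$. This holds whether DM knows the prior or not, and whether we require one accurate equilibrium or all equilibria to be accurate.*

For one question the answer is $\Theta(\|\boldsymbol\delta\|_2)$. For equal stakes and $n\le2^N$ it is $\Theta(\delta\sqrt{N\log n})$.

### 5.2 Ex Post Truthful Mechanisms

In the hedged market, an expert's strategy may depend on her beliefs about the others' biases. Mechanisms such as those of [2, 4] avoid this by making truthful reporting optimal whatever the others' types. We show that even a weak form of this property restores the linear cost.

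Consider one yes/no question. Given $X$, the signals $s_k\in[-1,1]$ are independent with density $(1+Xs/\sqrt N)/2$. Expert $k$ has bias $\delta\beta_kd$, where $\beta_k\in\{-1,1\}$.

**Definition 13.** A profile of strategies $a_k(s_k,\beta_k)$ is *ex post in biases* if, for each fixed $\beta\in\{-1,1\}^N$, it is an equilibrium when $\beta$ is common knowledge.

Truthful reporting in any ex post incentive compatible mechanism has this property.

**Theorem 14.** *There are constants $\varepsilon_1,c_1>0$ such that the following holds for all large $N$. Suppose a voluntary mechanism has a profile that is ex post in biases and has loss at most $\varepsilon_1$ for every $\beta$. Then its expected subsidy is at least $c_1\delta N$ for some $\beta$.*

The proof shows that an expert's bias must influence the decision unless she earns a large rent. Averaged over suitable profiles $\beta$, however, the total influence of the biases is bounded by a constant.

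*Proof.* **Choosing the biases.** Let $A(\beta)$ be the expected decision. Let $\Delta_k(\beta)$ be its value with $\beta_k=1$ minus its value with $\beta_k=-1$, the other coordinates being fixed. If the $\beta_k$ are independent and equal $1$ with probability $\pi$, then $\frac{d}{d\pi}\mathbb EA=\sum_k\mathbb E\Delta_k$. Since $|A|\le1$, integrating over $\pi\in[0,1]$ shows that some $\beta$ satisfies
$$\sum_k\Delta_k(\beta)\le2.\tag{7}$$
Fix this $\beta$, and let $S$ be its expected subsidy.

**Accuracy.** Define
$$v_k=\operatorname{sgn}s_k-\mathbb E[\operatorname{sgn}s_k\mid X],\qquad Z=\frac1{\sqrt N}\sum_kv_k,\qquad Q=\sum_k\operatorname{artanh}\frac{s_k}{\sqrt N}.$$
The posterior mean of $X$ is $\tanh Q$, so $d^*=\operatorname{sgn}Q$ is optimal. Given $X$, the central limit theorem shows that $(Q,Z)$ converges to a normal pair with means $(X/3,0)$, variances $(1/3,1)$ and covariance $1/2$. Since $\mathbb EZ^2\le1$, it follows that $\mathbb E[Zd^*]$ tends to a constant $c>0$.

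For any $y>0$ we have $\Pr[d\ne d^*]\le\Pr[|Q|\le y]+\varepsilon_1/\tanh y$. Also $|\mathbb E[Z(d-d^*)]|\le2\sqrt{\Pr[d\ne d^*]}$. Choosing first $y$ and then $\varepsilon_1$ small enough, we obtain for all large $N$
$$\mathbb E[Zd]\ge c/2.\tag{8}$$
Set $\alpha=8/(c\sqrt N)$, which is at most $1/2$ for large $N$.

**Rents.** Fix $k$ and let $e=\beta_k$. Let $T$ and $A$ be her expected payment and the expected decision at $\beta$. Let $T'$ and $A'$ be these quantities when $\beta_k$ is flipped. Then $\Delta_k=e(A-A')$. Bias $e$ does not gain by imitating bias $-e$, so
$$T+e\delta A\ge T'+e\delta A'.\tag{9}$$

Let $V(s)$ be her equilibrium utility with signal $s$ and bias $e$. Her posterior is affine in $s$, so the utility of any fixed plan is affine in $s$. Hence $V$ is convex. Let $V''$ be its second derivative, as a measure on $(-1,1)$. Her signal is uniformly distributed, so her Jensen gap is
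$$\Gamma:=\mathbb EV(s_k)-V(0)=\tfrac14\int(1-|y|)^2\,V''(dy).$$
Define $\Gamma'\ge0$ in the same way for bias $-e$.

With signal $0$, abstention yields the same expected decision under either bias. So her two equilibrium utilities at signal $0$ have a nonnegative sum. Using this and then (9),
$$\Gamma\le\Gamma+\Gamma'\le T+T'+\delta\Delta_k\le2T+2\delta\Delta_k.\tag{10}$$

**Shading the signal.** Let $\psi(s)=s-e\alpha(1-|s|)$, which is an increasing bijection of $[-1,1]$. Suppose she plays $a_k(\psi(s_k),e)$. Let $\tilde T$ and $\tilde A$ be the resulting expected payment and decision.

The utility of the plan $a_k(\psi(s),e)$ is a supporting line of $V$ at $\psi(s)$. So with signal $s$ and bias $e$ she loses at most $\int|y-s|\,V''(dy)$, taken over the closed interval between $s$ and $\psi(s)$. For a given $y$, the relevant $s$ lie on one side of $y$. They satisfy $|y-s|\le\alpha(1-|s|)$, and hence $|y-s|\le2\alpha(1-|y|)$. Averaging over $s$, she loses at most
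$$\tfrac12\int\tfrac12\big(2\alpha(1-|y|)\big)^2\,V''(dy)=4\alpha^2\Gamma.$$
Moreover, bias $-e$ does not gain from the shaded strategy. Thus
$$\tilde T+e\delta\tilde A\ge T+e\delta A-4\alpha^2\Gamma,\qquad T'-e\delta A'\ge\tilde T-e\delta\tilde A.$$
Adding these to (9) gives $e(\tilde A-A')\ge-2\alpha^2\Gamma/\delta$. With (10), this yields
$$(1+4\alpha^2)\,\Delta_k\ \ge\ e(A-\tilde A)-4\alpha^2T/\delta.\tag{11}$$

**Summing over experts.** We have $\tilde A=\mathbb E[\Lambda(s_k,X)\,d]$, where $\Lambda$ is the ratio of the conditional densities of $\psi(s_k)$ and $s_k$ given $X$. Explicitly,
$$\Lambda(y,x)=\frac{1+x\psi^{-1}(y)/\sqrt N}{1+xy/\sqrt N}\cdot\frac1{1+e\alpha\operatorname{sgn}\psi^{-1}(y)}.$$
Now $|\psi^{-1}(y)-y|\le\alpha$, so
$$\Lambda(y,x)=1-e\alpha\operatorname{sgn}y+O(1/N)+O(\alpha)\,\mathbf 1[|y|\le\alpha].$$
Since $\mathbb E[\Lambda\mid X]=1$, we can write
$$e\big(1-\Lambda(s_k,X)\big)=\alpha v_k+\xi_k,$$
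where $\xi_k$ is a function of $(s_k,X)$ with $\mathbb E[\xi_k\mid X]=0$ and $\mathbb E\xi_k^2=O(N^{-3/2})$. The $\xi_k$ are orthogonal, so $\mathbb E[d\sum_k\xi_k]=O(N^{-1/4})$.

Sum (11) over $k$, and apply (7) and (8):
$$2(1+4\alpha^2)\ \ge\ \alpha\sqrt N\,\mathbb E[Zd]-o(1)-\frac{4\alpha^2S}\delta\ \ge\ 4-o(1)-\frac{256\,S}{c^2\delta N}.$$
Hence $S\ge c^2\delta N/256$ for all large $N$. ∎

Theorem 10 applies to this same environment under every distribution of $\beta$, with subsidy $O(\delta\sqrt N)$. (Equilibria exist despite the continuous signals, by the theorem of Milgrom and Weber [15].) So ex post truthfulness costs an extra factor of at least order $\sqrt N$.

## 6 Concluding Remarks

Offering experts a sealed hedge makes them behave, in aggregate, almost as if they had no interest in the decision. For market scoring rules this reduces the subsidy from linear to square-root order, and no voluntary mechanism does better. Boutilier's remark concerned exact truthfulness. We obtain the saving by accepting a small loss and equilibria that need not be truthful, and Theorem 14 shows that a relaxation of this kind is necessary when biases are private.

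Several questions remain. Our bounds match in the stakes and in the numbers of experts and decisions, but we have not determined the optimal dependence on $\varepsilon$ or $m$. Theorem 5 holds for every information structure, whereas Theorem 10 needs conditional independence. Any mechanism whose approximate equilibria aggregate more general signals could be hedged in the same way. Finally, we have assumed that experts are risk neutral and act alone. It would be useful to know how the optimal subsidy changes when they can collude, or cannot cover the losses on their bets.
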